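\documentclass[10pt,a4paper]{article}
\usepackage[a4paper,total={6in,8.6in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\ind}{\mathbf{1}}

\title{Edgeworth expansion of the optimal value-at-risk\\ in Markov decision processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a finite Markov decision process, an Edgeworth expansion gives the $T$-step value-at-risk of a stationary policy up to a vanishing error. We reach the same precision for the optimal value-at-risk over all history-dependent policies. The expansion has terms of order $T$, $\sqrt T$, $\log T$ and $1$. They are explicit except for one constant, which depends on neither the risk level nor the initial state. As a consequence, the loss of the best stationary policy grows like $\sqrt T$, grows like $\log T$, or converges. When a single policy maximizes the average reward, the loss has the same limit at every risk level, and this limit is positive unless that policy is exactly optimal for every horizon.
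\end{abstract}

\section{Introduction}

The value-at-risk of the cumulative reward is a basic risk-aware criterion for Markov decision processes (MDPs). An optimal policy for it must in general keep track of the reward collected so far \citep{wulin}, and exact optimization is NP-hard \citep{xumannor}. Dynamic programs and algorithms are developed in \citep{lizhong,hau,xiapan}. These methods solve one horizon at a time and do not describe how the optimum depends on the horizon.

\citet{yyx} proposed to exploit the length of the horizon instead. For a stationary policy, they evaluate the value-at-risk through the Edgeworth expansion of \citet{km}. This uses four quantities: the mean $\varphi$, the asymptotic variance $\sigma^2$, a third-order constant $\varrho$, and the solution $\hat r$ of the Poisson equation. They then optimize over stationary policies. Their evaluation has error $o(1)$ in units of total reward, which suggests two questions. Does the \emph{optimal} value-at-risk have an expansion of the same precision? And at that precision, what is lost by considering only stationary policies?

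In this work we answer both. Our first contribution (Theorem~\ref{thm_main}) is that the optimal $\lambda$-quantile of the reward from state $x$ equals
\[
T\varphi^*+q_\lambda\sqrt T+c\log T+h(x)+\psi(-q_\lambda)+\kappa+o(1).
\]
Everything except the constant $\kappa$ is obtained from seven ordinary average-reward problems. The logarithm has no counterpart for a fixed policy. Its coefficient measures how far $\varrho$ can be varied while the mean and variance are held fixed.

Our second contribution concerns policies. We show that switching among four stationary policies, followed by a bounded number of steps of dynamic programming, comes within any $\epsilon$ of the optimum (Theorem~\ref{thm_policy}). We also determine the loss of the best stationary policy (Theorems~\ref{thm_price} and~\ref{thm_unique}). In the generic case, the optimal risk differs asymptotically from the best value of the formula of \citet{yyx} by a single number, common to all risk levels and initial states.

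\subsection{Distinction from related works}

Limit theorems and concentration bounds for stationary policies are given in \citep{sayedana}. Minimizing the asymptotic variance among mean-optimal policies goes back to \citet{mandl}, and equation \eqref{eq_2} below is of his type. \citet{mandlromera} give an asymptotic bound on the cost distribution of a controlled process in continuous time.

The closest results on optimal values are at the scale $\sqrt T$. \citet{mcnamara} solved the diffusion problem in which one chooses a large variance when behind a target and a small variance when ahead. The resulting two-piece normal profile also appears in the central limit theorem of \citet{peng}, in feedback coding \citep{wagner}, and in bandits with equal means \citep{cez}. Our function $U$ and coefficient $q_\lambda$ are this known profile. The convergence rates of \citet{krylov} for Peng's theorem concern H\"older payoffs and do not identify a correction term. \citet{bolthausen} showed that the Berry--Esseen rate for martingales with bounded increments and deterministic total conditional variance is $T^{-1/2}\log T$, and that this order is optimal. Our logarithm has the same origin.

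We compute its coefficient for each MDP and go on to the next order, with an error $o(T^{-1/2})$ in probability. At that order, actions with suboptimal mean matter, and the problem is no longer a martingale problem. We know of no earlier expansion of an optimal quantile to this precision, even for an MDP with one state.

Our proof borrows several ideas. State-dependent correctors are the perturbed test functions of \citet{evans}. \citet{az} compare controlled martingales with self-similar solutions. Barriers that trade a decaying perturbation for a convergent shift come from the theory of travelling fronts \citep{fife}.

Section 2 sets up the problem. Section 3 states the expansion and derives it from three lemmas. Section 4 treats policies, and Section 5 concludes. The remaining proofs are in the appendix.

\section{Problem formulation}

The state set $\cX$ and the action set $\cA$ are finite. When action $a$ is taken in state $x$, the reward $R$ and next state $X'$ are drawn from a law that depends only on $(x,a)$, with expectation $\E_{x,a}$. Rewards are bounded. This includes a deterministic reward $r(x,a)$. Let $S_T$ be the sum of the first $T$ rewards. Policies may be randomized and history-dependent. For $\lambda\in(0,1)$, put
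\[
Q^\pi_T(x,\lambda)=\sup\{u:\PP^\pi_x(S_T\ge u)\ge1-\lambda\},\qquad Q^*_T(x,\lambda)=\sup_\pi Q_T^\pi(x,\lambda).
\]
The value-at-risk of $\pi$ is $-Q_T^\pi$, so the minimal risk is $-Q_T^*$. We write $\gamma$ and $\Phi$ for the standard normal density and distribution function, and $z_\lambda=\Phi^{-1}(\lambda)$.

\begin{assumption}\label{as_irr}
Every deterministic stationary policy induces an irreducible chain.
\end{assumption}

Every randomized stationary policy $\pi$ is then irreducible too, with invariant law $\xi^\pi$. Let $P^\pi_\omega(x,x')=\E_x^\pi[e^{\omega R};X'=x']$. The logarithm of its Perron eigenvalue has an expansion
\[
\varphi^\pi\omega+\sigma_\pi^2\omega^2/2+\varrho_\pi\omega^3/6+O(\omega^4).
\]
The coefficients are the mean, variance and third cumulant of $S_T$ per unit time. Let $\hat r^\pi$ solve the Poisson equation $\varphi^\pi+\hat r^\pi(x)=\E^\pi_x[R+\hat r^\pi(X')]$ with $\xi^\pi\hat r^\pi=0$. We call $\pi$ \emph{gain-optimal} if it maximizes $\varphi^\pi$, and write $\Pi^*$ for the set of such stationary policies.

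A stationary policy is \emph{strongly nonlattice} if there are no real $\omega\neq0$, $b$ and $f:\cX\to\R$ such that $\omega R+f(X')-f(x)-b$ is almost surely an integer from every state $x$. It is \emph{regular} if it is aperiodic and strongly nonlattice. A regular policy has $\sigma_\pi>0$, since otherwise $R+\hat r^\pi(X')-\hat r^\pi(x)=\varphi^\pi$ almost surely.

\begin{assumption}\label{as_var}
Every gain-optimal policy has $\sigma_\pi>0$.
\end{assumption}

\begin{assumption}\label{as_reg}
At least one gain-optimal policy $\pi^0$, possibly randomized, is regular.
\end{assumption}

\section{Risk evaluation}

\subsection{The policy is stationary}

We need two classical facts. The first is the quantile form of the expansion used by \citet{yyx}. The second is the local limit theorem \citep[see][Section 5]{hp}.

\begin{lemma}\label{lem_fixed}
Let Assumption \ref{as_irr} hold.
\begin{enumerate}
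\item[(a)] Uniformly over $\pi$ in a compact set of regular policies,
\begin{equation}\label{eq_CF}
Q_T^\pi(x,\lambda)=T\varphi^\pi+\sigma_\pi z_\lambda\sqrt T+\frac{\varrho_\pi}{6\sigma_\pi^2}(z_\lambda^2-1)+\hat r^\pi(x)+o(1).
\end{equation}
\item[(b)] For regular $\pi$ and $\epsilon>0$, uniformly in $x,x'$ and $u\in\R$, as $N\to\infty$,
\[
\sigma_\pi\sqrt N\;\PP_x^\pi\big(X_N=x',\ S_N-N\varphi^\pi\in[u,u+\epsilon]\big)=\epsilon\,\xi^\pi(x')\,\gamma\Big(\frac{u}{\sigma_\pi\sqrt N}\Big)+o(1).
\]
\end{enumerate}
\end{lemma}

\subsection{The policy is optimized}

Under Assumption \ref{as_irr}, the average-reward optimality equation has a solution for any one-step reward and any nonempty subsets of actions \citep[Section 8.4]{puterman}. The optimal stationary policies are exactly those supported on the actions that attain the extremum. We use this at three levels. First, fix a solution of
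\begin{equation}\label{eq_1}
\varphi^*+h(x)=\max_{a\in\cA}\E_{x,a}[R+h(X')].
\end{equation}
The maximizers form the set $\cA^*(x)$ of \emph{conserving} actions. Put
\[
D=R-\varphi^*+h(X')-h(x).
\]
Then $\E_{x,a}D\le0$, with equality exactly for conserving actions. Second, solve
\begin{equation}\label{eq_2}
\sigma_+^2+h_2^+(x)=\max_{a\in\cA^*(x)}\E_{x,a}[D^2+h_2^+(X')],
\end{equation}
with maximizers $\cA^+(x)$. The same equation with a minimum defines $\sigma_-^2$, $h_2^-$ and $\cA^-(x)$. Third, for each sign solve
\begin{equation}\label{eq_3}
\overline\varrho_\pm+\overline h_3^{\,\pm}(x)=\max_{a\in\cA^\pm(x)}\E_{x,a}\big[D^3+3Dh_2^\pm(X')+\overline h_3^{\,\pm}(X')\big].
\end{equation}
The same equation with a minimum defines $\underline\varrho_\pm$ and $\underline h_3^\pm$.

\begin{lemma}\label{lem_id}
The numbers $\sigma_+$ and $\sigma_-$ are the largest and smallest values of $\sigma_\pi$ on $\Pi^*$. The numbers $\overline\varrho_\pm$ and $\underline\varrho_\pm$ are the largest and smallest values of $\varrho_\pi$ on $\{\pi\in\Pi^*:\sigma_\pi=\sigma_\pm\}$.
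\end{lemma}

A real number $z$ will stand for the lead over the target, divided by the square root of the remaining time. We divide the $z$-axis into four zones.
\begin{itemize}
\item Select the sign $+$ if $z<0$ and the sign $-$ if $z\ge0$. Write $\sigma(z)$ and $h_2(\cdot,z)$ for the corresponding $\sigma_\pm$ and $h_2^\pm$.
\item For that sign, select the maximum in \eqref{eq_3} if $|z|>\sigma(z)$ and the minimum otherwise. Write $\varrho(z)$ and $h_3(\cdot,z)$ for its solution, and $\pi_z$ for a deterministic policy attaining the extremum, fixed within each zone.
\end{itemize}
Define
\[
p(z)=\frac{2\gamma(z/\sigma(z))}{\sigma_++\sigma_-},\qquad U(z)=\int_{-\infty}^zp(v)\,dv,\qquad q_\lambda=-U^{-1}(1-\lambda),
\]
\begin{equation}\label{eq_c}
c=\frac{1}{3\sqrt{2\pi e}}\cdot\frac{\sigma_+\sigma_-}{\sigma_++\sigma_-}\left(\frac{\overline\varrho_+-\underline\varrho_+}{\sigma_+^3}+\frac{\overline\varrho_--\underline\varrho_-}{\sigma_-^3}\right),
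\end{equation}
\[
J(z)=\int_{-\infty}^z\frac{2c\,p(v)-\frac13\varrho(v)p''(v)}{\sigma(v)^2}\,dv,\qquad \psi(z)=\int_0^z\frac{J(v)}{p(v)}\,dv .
\]
If $\sigma(\cdot)$ and $\varrho(\cdot)$ are constant, then $q_\lambda=\sigma z_\lambda$, $c=0$ and $\psi(z)=\varrho z^2/(6\sigma^4)$, in agreement with \eqref{eq_CF}. The following is our main result.

\begin{theorem}\label{thm_main}
Under Assumptions \ref{as_irr}--\ref{as_reg} there is a constant $\kappa$ such that, uniformly in $x\in\cX$ and $z\in\R$,
\begin{multline}\label{eq_edge}
\max_\pi\PP_x^\pi\big(S_T\ge T\varphi^*+c\log T+h(x)-z\sqrt T\big)\\
=U(z)+\frac{p(z)}{\sqrt T}\big(\psi(z)+\kappa\big)+o\big(T^{-1/2}e^{-|z|}\big).
\end{multline}
Consequently, for all $x$ and $\lambda$,
\begin{equation}\label{eq_quant}
Q_T^*(x,\lambda)=T\varphi^*+q_\lambda\sqrt T+c\log T+h(x)+\psi(-q_\lambda)+\kappa+o(1).
\end{equation}
Without Assumption \ref{as_reg}, \eqref{eq_quant} holds with $O(1)$ in place of $\kappa+o(1)$.
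\end{theorem}

Some nonlattice condition is necessary for \eqref{eq_edge}: for fair coin tosses, the left side has jumps of order $T^{-1/2}$.

\begin{proof}
Augment the state by a coordinate $Y_t$ with increments $D$, and put $P^af(x,y)=\E_{x,a}f(X',y+D)$. Let
\[
V_k(x,y)=\max_\pi\PP_x^\pi(S_k\ge k\varphi^*+h(x)-y).
\]
When $Y_0=y$, this event is $\{Y_k\ge h(X_k)\}$. Dynamic programming gives
\begin{equation}\label{eq_bell}
V_0(x,y)=\ind\{y\ge h(x)\},\qquad V_{k+1}=\max_aP^aV_k .
\end{equation}
Each $V_k$ is nondecreasing and right-continuous in $y$. Put $W=p\psi$ and
\[
e_k(x,z)=\sqrt k\,\big[V_k(x,z\sqrt k-c\log k)-U(z)\big]-W(z).
\]
Then \eqref{eq_edge} says that $e_k=\kappa p+o(e^{-|z|})$.

We first construct barriers for \eqref{eq_bell}, indexed by a shift $s$ and an amplitude $A$. Fix $\eta=1/10$. Call $(k,A)$ \emph{admissible} if $k\ge k_0$ and $1\le A\le k^\eta$, with $k_0$ as in the next lemma.

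\begin{lemma}\label{lem_bar}
Under Assumptions \ref{as_irr} and \ref{as_var} there are constants $k_0,B,C,\theta>0$, a sequence $\bar z_k\to\infty$, and functions $F_k^\pm(x,y)=F_k^\pm(x,y;s,A)$, defined for $s\in\R$ and admissible $(k,A)$, with the following properties. Write
\[
s_k^\pm=s+c\log k\mp BAk^{-\eta},\qquad z^\pm=(y+s^\pm_{k+1})/\sqrt k .
\]
\begin{enumerate}
\item[(a)] At every $(x,y)$ and for every $a$,
\[
P^aF_k^+\le F_{k+1}^+-\theta k^{-1/2}p(z^+)\ind\{a\notin\cA^*(x)\},
\]
unless both $z^+\ge\bar z_k$ and $F^+_{k+1}(x,y)\ge1$.
\item[(b)] If $a=\pi_{z'}(x)$ with $|z'-z^-|\le k^{-1/2}\log^2k$, then $P^aF_k^-\ge F_{k+1}^-$ at $(x,y)$. For any conserving $a$, $P^aF_k^-\ge F_{k+1}^--C/k$.
\item[(c)] For large $s$, $F_{k_0}^-(\cdot\,;-s,1)\le V_{k_0}\le F_{k_0}^+(\cdot\,;s,1)$.
\item[(d)] As $k\to\infty$, uniformly in $x$, $z$, admissible $A$ and bounded $s$,
\begin{multline*}
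F_k^\pm(x,z\sqrt k-c\log k)\\
=U(z)+k^{-1/2}\Big[W(z)+sp(z)\pm Ak^{-\eta}\big(e^{-|z|}-Bp(z)\big)+o(e^{-|z|})\Big].
\end{multline*}
\end{enumerate}
\end{lemma}

Let $\cS_+$ be the set of $s$ such that $V_k\le F_k^+(\cdot\,;s,A)$ everywhere, for some admissible $(k,A)$. Define $\cS_-$ in the same way by $V_k\ge F_k^-(\cdot\,;s,A)$. Put $\kappa_+=\inf\cS_+$ and $\kappa_-=\sup\cS_-$. The next lemma says that these extreme shifts bound $e_k$, and that each bound is nearly attained in a fixed compact set.

\begin{lemma}\label{lem_touch}
Under Assumptions \ref{as_irr} and \ref{as_var}, $-\infty<\kappa_-\le\kappa_+<\infty$, and uniformly in $x$ and $z$,
\begin{equation}\label{eq_sand}
\kappa_-p(z)-o(e^{-|z|})\le e_k(x,z)\le\kappa_+p(z)+o(e^{-|z|}).
\end{equation}
Moreover, there is $K$ such that the infima of $\kappa_+p-e_k$ and of $e_k-\kappa_-p$ over $\cX\times[-K,K]$ both tend to $0$.
\end{lemma}

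We then start one trajectory at each of the two points of near contact, and bring the trajectories together with probability bounded away from zero. This yields the last lemma.

\begin{lemma}\label{lem_equal}
Under Assumptions \ref{as_irr}--\ref{as_reg}, $\kappa_+=\kappa_-$.
\end{lemma}

With $\kappa=\kappa_\pm$, \eqref{eq_sand} is \eqref{eq_edge}. For bounded $v$, take $z=-q_\lambda-v/\sqrt T$. The maximal probability of reaching $T\varphi^*+q_\lambda\sqrt T+c\log T+h(x)+v$ is then
\begin{equation}\label{eq_inv}
1-\lambda+T^{-1/2}p(-q_\lambda)\big[\psi(-q_\lambda)+\kappa-v+o(1)\big].
\end{equation}
This proves \eqref{eq_quant}. Without Assumption \ref{as_reg}, the same computation applies to each side of \eqref{eq_sand}.
\end{proof}

\begin{example}[Only the skewness is controlled]
Let $\cX=\{\pm1,\pm\sqrt3\}$, $\cA=\{-1,1\}$ and $r(x,a)=x$. From any state, action $a$ leads to $\pm1$ with probability $\frac14\mp\frac{\sqrt3}8a$ and to $\pm\sqrt3$ with probability $\frac14\pm\frac18a$. Then $h(x)=x$ and $D=X'$, whose first three moments are $0$, $2$ and $a\sqrt3/2$. All policies give $S_T$ the same mean and variance, and all stationary policies have bounded median. The optimal median is nevertheless $c\log T+x+\kappa+o(1)$, where $c=\sqrt3/(6\sqrt{2\pi e})\approx0.0699$.
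\end{example}

\section{Policy improvement}

The lower barrier leads to Algorithm \ref{alg}. It maximizes the variance when behind the target and minimizes it when ahead. Subject to that choice, it minimizes $\varrho$ within one standard deviation of the target and maximizes $\varrho$ further away. Non-conserving actions appear only in the last $n$ steps.

\begin{algorithm}[H]
\caption{Four-zone policy with $n$ final steps of dynamic programming}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} horizon $T$, initial state $x$, target $u$, integer $n\ge1$.
\State Solve \eqref{eq_1}--\eqref{eq_3}, and compute $V_0,\dots,V_{n-1}$ from \eqref{eq_bell}.
\State Set $y=T\varphi^*+h(x)-u$.
\For{$k=T-1,\dots,0$}
\State If $k\ge n$, play $\pi_{y/\sqrt k}(x)$. Otherwise play a maximizer of $P^aV_k(x,y)$.
\State Observe $(R,X')$ and replace $(x,y)$ by $(X',y+D)$.
\EndFor
\end{algorithmic}
\end{algorithm}

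\begin{theorem}\label{thm_policy}
Under Assumptions \ref{as_irr}--\ref{as_reg}, for each $\epsilon>0$ there is an $n$, independent of $T$, $x$ and $\lambda$, with the following property. For every $x$ and $\lambda$ and all large $T$, Algorithm \ref{alg} with target $u=Q_T^*(x,\lambda)-\epsilon$ has $\lambda$-quantile at least $u$.
\end{theorem}

We now measure the improvement over stationary policies. Let
\[
\Gamma_T(x,\lambda)=Q_T^*(x,\lambda)-\sup_{\pi\text{ stationary}}Q_T^\pi(x,\lambda).
\]
The supremum includes randomized policies, which may be tuned to $T$, $x$ and $\lambda$.

\begin{theorem}\label{thm_price}
Let Assumption \ref{as_irr} hold and let every deterministic gain-optimal policy be regular. Then Assumptions \ref{as_var} and \ref{as_reg} hold, and one of the following cases occurs.
\begin{enumerate}
\item[(i)] If $\sigma_\pi$ is not constant on $\Pi^*$, then
\[
\Gamma_T=\big(q_\lambda-\max\{\sigma_-z_\lambda,\sigma_+z_\lambda\}\big)\sqrt T+c\log T+O(1),
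\]
and the coefficient of $\sqrt T$ is positive for every $\lambda$.
\item[(ii)] If $\sigma_\pi=\sigma$ on $\Pi^*$ but $\varrho_\pi$ is not constant there, then
\[
\Gamma_T-\frac{\max_{\Pi^*}\varrho_\pi-\min_{\Pi^*}\varrho_\pi}{3\sigma^2\sqrt{2\pi e}}\,\log T
\]
has a finite limit, which does not depend on $x$.
\item[(iii)] If both are constant on $\Pi^*$, then $\Gamma_T\to\kappa_0$, where $\kappa_0\in[0,\infty)$ depends on neither $x$ nor $\lambda$.
\end{enumerate}
\end{theorem}

For almost every choice of mean rewards the gain-optimal policy is unique. In that case $\kappa_0$ is an increasing limit of finite-horizon quantities.

\begin{theorem}\label{thm_unique}
Let Assumption \ref{as_irr} hold, and let $\Pi^*$ consist of one regular policy $\pi^*$. Then
\[
I_n:=\sum_x\xi^{\pi^*}(x)\int_0^1Q_n^*(x,\lambda)\,d\lambda-n\varphi^*
\]
is nonnegative, nondecreasing in $n$, and converges to $\kappa_0$. Moreover, $\kappa_0=0$ if and only if $Q_T^{\pi^*}(x,\lambda)=Q_T^*(x,\lambda)$ for all $T$, $x$ and $\lambda$.
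\end{theorem}

Thus, if $\pi^*$ can be improved at one horizon, state and level, then every stationary policy can be improved by a fixed amount at every state and level, once the horizon is long.

\begin{example}[A safe action with a lower mean]
There is one state. One action pays a uniform reward on $[-1,1]$, and the other pays $-b$ with certainty, where $0<b<1$. Then $Q_1^*(\lambda)=\max\{2\lambda-1,-b\}$, so $\kappa_0\ge I_1=(1-b)^2/4$. In the limit the safe action is worth as much at $\lambda=0.99$ as at $\lambda=0.01$.
\end{example}

\section{Conclusion}

The optimal value-at-risk has an expansion as precise as the Edgeworth expansion of a single policy. Ties in the mean between policies of different variance produce a gain of order $\sqrt T$ over stationary policies. Further ties in the variance can produce a gain of order $\log T$, and the last steps contribute a constant. We have no closed form for $\kappa$ and no rate for the remainder in Theorem \ref{thm_main}. The case in which a gain-optimal policy has zero asymptotic variance is outside our assumptions.

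\appendix
\section{Appendix}

\subsection{Proof of Lemma \ref{lem_fixed}}

Only the uniformity in (a) needs an argument. The matrix $P^\pi_\omega$ is affine in $\pi$ and entire in $\omega$. For regular $\pi$, the eigenvalue $1$ of $P_0^\pi$ is simple and strictly dominant. By analytic perturbation theory and compactness, there are $\omega_0>0$ and $\rho<1$ such that, uniformly in $\pi$ and real $|\omega|\le\omega_0$,
\[
\E_x^\pi e^{i\omega(S_T-T\varphi^\pi)}=e^{T(-\sigma_\pi^2\omega^2/2-i\varrho_\pi\omega^3/6+O(\omega^4))}\big(1+i\omega\hat r^\pi(x)+O(\omega^2)\big)+O(|\omega|\rho^T).
\]
Also $\sigma_\pi$ is bounded away from zero. By Wielandt's theorem and the nonlattice condition, $P^\pi_{i\omega}$ has spectral radius less than $1$ for real $\omega\ne0$. By compactness, the left side therefore decays geometrically, uniformly in $\pi$ and $\omega_0\le|\omega|\le\Omega$, for each $\Omega$.

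These are the only inputs to Esseen's smoothing argument \citep[Section XVI.4]{feller}. It gives, uniformly in $\pi$ and $y$,
\[
\PP_x^\pi\Big(\frac{S_T-T\varphi^\pi}{\sigma_\pi\sqrt T}\le y\Big)=\Phi(y)+\frac{\gamma(y)}{\sigma_\pi\sqrt T}\Big[\frac{\varrho_\pi}{6\sigma_\pi^2}(1-y^2)-\hat r^\pi(x)\Big]+o(T^{-1/2}).
\]
Inverting at level $\lambda$ gives \eqref{eq_CF}. \qed

\subsection{Proof of Lemma \ref{lem_id}}

Let $\pi\in\Pi^*$, so that $\E_x^\pi D=0$. Let $(v_2,f_2)$ and $(v_3,f_3)$ solve the Poisson equations
\[
v_2+f_2(x)=\E_x^\pi[D^2+f_2(X')],\qquad v_3+f_3(x)=\E_x^\pi[D^3+3Df_2(X')+f_3(X')].
\]
For $g=1+\omega^2f_2/2+\omega^3f_3/6$, Taylor expansion gives
\[
\E_x^\pi[e^{\omega D}g(X')]=e^{v_2\omega^2/2+v_3\omega^3/6+O(\omega^4)}g(x).
\]
The matrix acting on $g$ is similar to $e^{-\omega\varphi^*}P_\omega^\pi$, and $g>0$ for small real $\omega$. The Collatz--Wielandt bounds give $\sigma_\pi^2=v_2$ and $\varrho_\pi=v_3$.

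Hence $\sigma_\pi^2$ is the average reward of $\pi$ in \eqref{eq_2}. It equals $\sigma_\pm^2$ exactly when $\pi$ is supported on $\cA^\pm$. In that case we may take $f_2=h_2^\pm$, and $\varrho_\pi$ is the average reward of $\pi$ in \eqref{eq_3}. \qed

\subsection{Proof of Lemma \ref{lem_bar}}

Fix $L\ge1$ with $|D|\le L$. Put $C_0=\sigma_+^2/2+3$, and choose $B$ such that
\begin{equation}\label{eq_B}
\max\{C_0+1-|z|/20,\,0\}\le\tfrac12B\eta\,p(z)\qquad\text{for all }z.
\end{equation}
Write $P_d^af(x,y)=\E_{x,a}f(X',y+D-d)$, where always $|d|\le(c+B)/k$. In Steps 1--3, $z=y/\sqrt k$ and $\delta=k^{-1/8}$. Throughout, $k$ is large and constants depend only on the MDP.

\paragraph{Step 1: the profiles.}
On each half-line, with $\sigma=\sigma(z)$,
\begin{equation}\label{eq_p}
\sigma^2p'+zp=0,\qquad p''=(z^2-\sigma^2)p/\sigma^4 .
\end{equation}
In particular $p'(0)=0$. The integral of $\varrho p''$ over the half-line on which $\sigma=\sigma_\pm$ is therefore
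\[
(\overline\varrho_\pm-\underline\varrho_\pm)\,\frac{2\gamma(1)}{\sigma_\pm(\sigma_++\sigma_-)}.
\]
Also $\int p/\sigma^2=1/(\sigma_+\sigma_-)$ and $\gamma(1)=(2\pi e)^{-1/2}$. So \eqref{eq_c} says exactly that $J(\infty)=0$. Integrating from the nearer end of the line gives $|J|\le C(1+|z|)p$.

We have $W'+zW/\sigma^2=J$. Thus $W\in C^1(\R)$, $W(0)=0$, and on each half-line
\begin{equation}\label{eq_W}
\tfrac12\sigma^2W''+\tfrac12(zW)'+\tfrac16\varrho p''=cp .
\end{equation}
Since $p''$ vanishes at $|z|=\sigma$, the functions $\varrho p''$, $h_3(x,\cdot)p''$ and $W''$ are Lipschitz on each half-line. There, $|W^{(j)}|\le C(1+|z|)^{j+2}p$ almost everywhere for $0\le j\le3$.

\paragraph{Step 2: an approximate solution.}
Using right derivatives at $z=0$, define
\[
w_k(x,y)=U+k^{-1/2}W+\tfrac12h_2(x,z)\big(k^{-1}p'+k^{-3/2}W''\big)+\tfrac16h_3(x,z)k^{-3/2}p'' .
\]
Then
\begin{equation}\label{eq_wU}
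|w_k-U|\le Ck^{-1/2}(1+|z|)^4p .
\end{equation}
Put
\begin{align*}
\cE^a&=P_d^aw_k-w_{k+1}+(d-c/k)k^{-1/2}p(z),\\
\cR_k&=C_1(\log k)^2\big(k^{-2}e^{-|z|}+k^{-3/2}\ind\{|z|\le\delta\}\big).
\end{align*}
We claim that, for suitable $C_1$ and $\theta>0$,
\begin{align}
\cE^a&\le\cR_k-2\theta k^{-1/2}p(z)\ind\{a\notin\cA^*(x)\}&&\text{for all }a,\label{eq_E1}\\
\cE^a&\ge-\cR_k&&\text{if }a=\pi_{z'}(x),\ |z'-z|\le k^{-1/2}\log^2k,\label{eq_E2}\\
\cE^a&\ge-C/k&&\text{if }a\in\cA^*(x).\label{eq_E3}
\end{align}
Let $\mu_1=\E_{x,a}D$. For non-conserving actions, $\mu_1$ is negative and bounded away from $0$.

Suppose first that $|y|\le L+1$. For $|y'|\le2L+2$ and $j\in\{k,k+1\}$,
\[
w_j(x',y')=U(0)+\big(k^{-1/2}p(0)+k^{-1}W'(0)\big)y'+O(k^{-3/2}).
\]
Hence $\cE^a=\mu_1(k^{-1/2}p(0)+k^{-1}W'(0))+O(k^{-3/2})$, and all three claims follow.

Now let $|y|>L+1$, so that one step cannot cross $0$. With $\sigma,\varrho,h_2,h_3$ taken in the zone of $z$, put
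\begin{align*}
\mu_2&=\E_{x,a}[D^2+h_2(X')]-h_2(x)-\sigma^2,\\
\mu_3&=\E_{x,a}[D^3+3Dh_2(X')+h_3(X')]-h_3(x)-\varrho .
\end{align*}
By Step 1 and Taylor's formula, up to errors $O(k^{-2}e^{-|z|})$,
\begin{align*}
P_d^aw_k-w_k&=\mu_1(k^{-1/2}p+k^{-1}W')-dk^{-1/2}p\\
&\quad+\tfrac12(\sigma^2+\mu_2)(k^{-1}p'+k^{-3/2}W'')+\tfrac16(\varrho+\mu_3)k^{-3/2}p'',\\
w_{k+1}-w_k&=-\tfrac12k^{-1}zp-\tfrac12k^{-3/2}(zW)'.
\end{align*}
Subtracting, and using \eqref{eq_p} and \eqref{eq_W}, we obtain
\begin{equation}\label{eq_E}
\cE^a=\mu_1(k^{-1/2}p+k^{-1}W')+\tfrac12\mu_2(k^{-1}p'+k^{-3/2}W'')+\tfrac16\mu_3k^{-3/2}p''+O(k^{-2}e^{-|z|}).
\end{equation}
This gives \eqref{eq_E3}. If $|z|>\log k$, every term in \eqref{eq_E} is $O(k^{-2}e^{-|z|})$, and so is $k^{-1/2}p$. We may therefore assume $|z|\le\log k$. For \eqref{eq_E1} there are three cases.
\begin{itemize}
\item If $a$ is not conserving, $\mu_1k^{-1/2}p$ dominates the other explicit terms, which are $O(k^{-1}p\log^4k)$.
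\item If $a$ is conserving and $\mu_2\ne0$, then $\mu_2p'=-|\mu_2||z|p/\sigma^2$ by \eqref{eq_2}. For $|z|>\delta$, this term dominates the other explicit terms, which are $O(k^{-3/2}p\log^4k)$. For $|z|\le\delta$, they are $O(k^{-3/2})$.
\item If $a$ is conserving and $\mu_2=0$, then $\mu_3p''\le0$ by \eqref{eq_3} and \eqref{eq_p}.
\end{itemize}
For \eqref{eq_E2} we have $\mu_1=0$. If $z$ and $z'$ lie in the same zone, then $\mu_2=\mu_3=0$. If they lie in different zones of one half-line, then $\mu_2=0$, $z$ is bounded and $p''(z)=O(k^{-1/2}\log^2k)$. If they lie in different half-lines, then $|z|\le k^{-1/2}\log^2k\le\delta$ and $\cE^a=O(k^{-3/2}\log^2k)$. This proves the claims.

\paragraph{Step 3: a perturbation that absorbs the errors.}
Let $\ell=(z^2+\delta^2)^{1/2}$, $m_1=z^2/\ell^2\le1$ and $m_2=\delta^2/\ell^3\le1/\delta$. Define
\[
\beta_k(y)=k^{-1/2-\eta}e^{-\ell},\qquad b_k(x,y)=\beta_k(y)\Big[1+\frac{h_2^+(x)m_1-h_2^-(x)m_2}{2k}\Big].
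\]
Uniformly, $b_k=(1+o(1))\beta_k=(1+o(1))k^{-1/2-\eta}e^{-|z|}$. We claim that
\begin{equation}\label{eq_b}
P_d^ab_k-b_{k+1}\le\tfrac12B\eta k^{-3/2-\eta}p-\cR_k+C_2k^{-1/2}\beta_k\ind\{a\notin\cA^*(x),\ z>-1\}.
\end{equation}

Treating $k$ as a real variable at fixed $y$,
\[
k\,\partial_k\log\beta_k=-\tfrac12-\eta+\frac{z^2+\delta^2/4}{2\ell}\ge\frac{|z|}8-\frac35 .
\]
The bracket in $b_k$ has $k$-derivative $O(k^{-2}/\delta)$. Hence $b_{k+1}/b_k\ge1+(|z|/10-1)/k$, and
\begin{equation}\label{eq_bt}
b_{k+1}-b_k\ge k^{-1}\beta_k\,(|z|/20-2).
\end{equation}

In the space variable, $\beta_k'=-k^{-1/2}(z/\ell)\beta_k$ and $\beta_k''=k^{-1}(m_1-m_2)\beta_k$. The $z$-derivatives of $m_1$ and $m_2$ are $O(\delta^{-2})$. With $v_\pm=\E_{x,a}[D^2+h_2^\pm(X')]-h_2^\pm(x)$, Taylor's formula gives
\[
P_d^ab_k-b_k=\mu_1\beta_k'+\frac{\beta_k}{2k}(v_+m_1-v_-m_2)+O(k^{-5/4}\beta_k).
\]
For conserving $a$ we have $\mu_1=0$, $v_+\le\sigma_+^2$ and $v_-\ge\sigma_-^2$. By \eqref{eq_bt} and \eqref{eq_B},
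\begin{align*}
P_d^ab_k-b_{k+1}&\le k^{-3/2-\eta}e^{-\ell}\big(C_0-|z|/20-\sigma_-^2m_2/2\big)\\
&\le\tfrac12B\eta k^{-3/2-\eta}p-k^{-3/2-\eta}e^{-\ell}\big(1+\sigma_-^2m_2/2\big).
\end{align*}
On $|z|\le\delta$ we have $m_2\ge2^{-3/2}k^{1/8}$. Since $\eta<1/8$ and $\sigma_->0$, the subtracted term is at least $\cR_k$ everywhere.

For non-conserving $a$, the bound has the extra term $\mu_1\beta_k'+O(k^{-7/8}\beta_k)$. This is negative for $z\le-1$, and is always at most $C_2k^{-1/2}\beta_k$. This proves \eqref{eq_b}.

\paragraph{Step 4: the barriers.}
Define
\[
F_k^\pm(x,y)=(w_k\pm Ab_k)(x,y+s_k^\pm).
\]
Property (d) follows from Taylor's formula and Step 1. For (a) and (b), take $d=s^\pm_{k+1}-s^\pm_k$. Admissibility gives $|d|\le(c+B)/k$ and $\pm(d-c/k)\ge\frac12B\eta Ak^{-1-\eta}$. We have
\[
(P^aF_k^\pm-F_{k+1}^\pm)(x,y)=\cE^a-(d-c/k)k^{-1/2}p\pm A(P_d^ab_k-b_{k+1}),
\]
where the right side is evaluated at $(x,y+s_{k+1}^\pm)$, that is, at $z=z^\pm$.

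For the lower sign and conserving $a$, \eqref{eq_b} shows that the right side is at least $\cE^a+\cR_k$. So (b) follows from \eqref{eq_E2} and \eqref{eq_E3}.

For the upper sign, \eqref{eq_E1} and \eqref{eq_b} bound the right side by
\[
k^{-1/2}\big(-2\theta p+C_2A\beta_k\ind\{z>-1\}\big)\ind\{a\notin\cA^*(x)\}.
\]
The inequality in (a) follows unless $z>-1$ and $\theta p<C_2A\beta_k$. In that case $p(z)\le Ck^{-1/2}$, so $z\ge\bar z_k$ for a sequence $\bar z_k\to\infty$. By \eqref{eq_wU} and the Gaussian tail bound, treating $z\le\log k$ and $z>\log k$ separately,
\[
1-w_{k+1}\le Cp(z)/z+k^{-2}e^{-z}=o(A\beta_k).
\]
Since $b_{k+1}\ge\beta_k/4$ by \eqref{eq_bt}, we get $F_{k+1}^+\ge1$. This proves (a).

Finally, $\min\{U,1-U\}\ge p/(C(1+|z|))$. Together with \eqref{eq_wU}, this gives $0\le w_k\le1$ for $|z|\le\log k$. For $|z|>\log k$ we have $|w_k-\ind\{z>0\}|\le b_k$. Thus $w_{k_0}+b_{k_0}$ is nonnegative, and is at least $1$ for large $y$. Likewise $w_{k_0}-b_{k_0}$ is at most $1$, and is nonpositive for large $-y$. Since $V_{k_0}$ takes values in $[0,1]$ and equals $\ind\{y>0\}$ outside a bounded interval, (c) follows. \qed

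\subsection{Proof of Lemma \ref{lem_touch}}

If $V_k\le F_k^+$ for an admissible $(k,A)$, then $V_{k+1}\le F^+_{k+1}$ by \eqref{eq_bell}, Lemma \ref{lem_bar}(a) and $V_{k+1}\le1$. By Lemma \ref{lem_bar}(b), the inequality $V_k\ge F_k^-$ also persists. The sets $\cS_\pm$ are nonempty by (c). For $s\in\cS_+$ and $s'\in\cS_-$, property (d) with fixed amplitudes gives
\[
s'p-o(e^{-|z|})\le e_k\le sp+o(e^{-|z|}).
\]
So $s'\le s$, and $\kappa_\pm$ are finite and ordered. Since $p\le Ce^{-|z|}$, letting $s\to\kappa_+$ and $s'\to\kappa_-$ gives \eqref{eq_sand}.

Choose $K$ such that $(B+1)p(z)\le\frac12e^{-|z|}$ for $|z|\ge K$. Suppose that $\kappa_+p-e_k\ge v>0$ on $\cX\times[-K,K]$ for infinitely many $k$. Choose $\epsilon\in(0,1]$ with $\epsilon(B+1)p(0)\le v/2$. Take $s=\kappa_+-\epsilon$ and $A=\epsilon k^\eta$, which is admissible for large $k$. By (d), at $y=z\sqrt k-c\log k$,
\[
\sqrt k\,(F_k^+-V_k)=\kappa_+p-e_k+\epsilon\big(e^{-|z|}-(B+1)p\big)+o(e^{-|z|}).
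\]
For large $k$ in the subsequence this is positive everywhere: on $|z|\le K$ by the choice of $\epsilon$, and on $|z|>K$ by \eqref{eq_sand}. Hence $\kappa_+-\epsilon\in\cS_+$, a contradiction. The argument for $e_k-\kappa_-p$ is the same, with $s=\kappa_-+\epsilon$ and $V_k-F_k^-$. \qed

\subsection{Proof of Lemma \ref{lem_equal}}

Suppose that $\kappa_+-\kappa_-=2\epsilon>0$. Put
\[
\alpha_k=F_k^+(\cdot\,;\kappa_+,1)-V_k,\qquad\alpha_k'=V_k-F_k^-(\cdot\,;\kappa_-,1).
\]
By Lemma \ref{lem_touch} and Lemma \ref{lem_bar}(d), there is a sequence $o_n\to0$ with two properties. First, $\alpha_k,\alpha_k'\ge-o_n/\sqrt n$ everywhere for $n/4\le k\le n$. Second, there are points $(X_0,Y_0)$ and $(X_0',Y_0')$, with $|Y_0|,|Y_0'|\le(K+1)\sqrt n$, such that
\[
\alpha_n(X_0,Y_0)\le o_n/\sqrt n,\qquad\alpha_n'(X_0',Y_0')\le o_n/\sqrt n .
\]
Set $m=\lfloor n/2\rfloor$ and
\[
K_1=K+1+2L,\quad K_2=K_1+1,\quad p_0=\min_{|z|\le2K_2+1}p(z),\quad\chi=\tfrac14p_0\min\{\theta,\epsilon\}.
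\]
By Lemma \ref{lem_fixed}(b), we can fix $N$ and $\nu_1>0$ such that, for all $x,x'$ and $|u|\le4L\sqrt N$,
\begin{equation}\label{eq_llt}
\PP_x^{\pi^0}\big(X_N=x',\ Y_N-Y_0\in[u,u+\epsilon]\big)\ge\nu_1 .
\end{equation}

We run two trajectories with independent noise. At time $t$, write $k=n-t-1$.
\begin{itemize}
\item The \emph{leader} $(X_t,Y_t)$ selects a maximizer of $P^aV_k(X_t,Y_t)$. It plays this action if it is conserving, and a fixed conserving action otherwise.
\item The \emph{follower} $(X_t',Y_t')$ plays $\pi_{z^-}(X_t')$, as in Lemma \ref{lem_bar}(b), until time $\tau\wedge m$, where $\tau=\min\{t:|Y_t-Y_t'|\le2L\}$. It then follows $\pi^0$ for $N$ steps.
\end{itemize}
Both $Y_t$ and $Y'_t$ are martingales. Put $t_*=\tau\wedge m+N$.

\paragraph{Step 1: both gaps remain small.}
Stop the leader at the first time when $\alpha_{n-t}(X_t,Y_t)\ge\chi/\sqrt n$, or $|Y_t|>K_2\sqrt n$, or $t=m+N$. Before this time, Lemma \ref{lem_bar}(a) gives, for the selected maximizer $a$,
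\[
\chi/\sqrt n>\alpha_{k+1}\ge P^a\alpha_k+\theta p_0n^{-1/2}\ind\{a\notin\cA^*(X_t)\}.
\]
For large $n$, this forces $a$ to be conserving, so the leader plays it. The stopped process $\alpha_{n-t}(X_t,Y_t)+o_n/\sqrt n$ is therefore a nonnegative supermartingale that starts at or below $2o_n/\sqrt n$. By Markov's inequality,
\begin{equation}\label{eq_small1}
\PP\Big(\alpha_{n-t_*}(X_{t_*},Y_{t_*})\ge\chi/\sqrt n,\ \max_{t\le t_*}|Y_t|\le K_2\sqrt n\Big)\le2o_n/\chi\to0.
\end{equation}
For the follower, use $V_{k+1}\ge P^aV_k$ and Lemma \ref{lem_bar}(b). The process $\alpha'_{n-t}(X_t',Y_t')$ is a supermartingale until $\tau\wedge m$. Its conditional drift is $O(1/n)$ in each of the next $N$ steps. Markov's inequality again gives
\begin{equation}\label{eq_small2}
\PP\big(\alpha'_{n-t_*}(X'_{t_*},Y'_{t_*})\ge\chi/\sqrt n\big)\to0 .
\end{equation}

\paragraph{Step 2: the trajectories meet.}
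Assume $Y_0'\le Y_0$; the other case is symmetric. Consider a version of the follower that never switches to $\pi^0$. It is independent of the leader. For fixed $\omega>0$, put
\[
Z_t=\exp\Big(\frac{\omega(Y_t'-Y_0')}{\sqrt n}+\frac{\omega^2h_2^-(X_t')}{2n}-\frac{\omega^2\sigma_-^2t}{4n}\Big).
\]
By the equation defining $\sigma_-^2$, the conditional mean of $Z_{t+1}/Z_t$ is at least $1+\omega^2\sigma_-^2/(4n)-O(n^{-3/2})$. So $Z$ is a submartingale for large $n$. Let $\zeta$ be the first time that $Y_t'-Y_0'\ge2K_1\sqrt n$. Optional stopping at $\zeta\wedge m$ gives
\[
1-o(1)\le e^{2K_1\omega}\big(\PP(\zeta\le m)+e^{-\omega^2\sigma_-^2/8}\big).
\]
Choosing $\omega$ large, we get $\PP(\zeta\le m)\ge\nu_2>0$ for all large $n$.

By Kolmogorov's inequality, $\max_{t\le m}|Y_t|\le K_1\sqrt n$ with probability at least $3/4$. If both events occur, then $Y'_\zeta\ge Y_\zeta$. The steps of $Y-Y'$ have size at most $2L$, so $\tau\le m$. Thus
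\[
\PP\Big(\tau\le m,\ \max_{t\le\tau}|Y_t|\le K_1\sqrt n\Big)\ge3\nu_2/4 .
\]
Given the history up to $\tau$, the next $N$ steps of the two trajectories are independent. With conditional probability at least $3/4$ we have $|Y_{\tau+N}-Y_\tau|\le2L\sqrt N$. Apply \eqref{eq_llt} to the follower, with $x'=X_{\tau+N}$ and $u=Y_{\tau+N}-Y'_\tau$. With probability at least $\nu_1\nu_2/2$, for large $n$,
\begin{equation}\label{eq_meet}
X_{t_*}=X'_{t_*},\qquad0\le Y'_{t_*}-Y_{t_*}\le\epsilon,\qquad\max_{t\le t_*}|Y_t|\le K_2\sqrt n .
\end{equation}

\paragraph{Step 3: contradiction.}
On the event \eqref{eq_meet}, put $j=n-t_*$ and drop the subscript $t_*$. Monotonicity gives $V_j(X,Y')\ge V_j(X,Y)$. By Lemma \ref{lem_bar}(d), with $z=(Y+c\log j)/\sqrt j$,
\begin{align*}
\alpha_j(X,Y)+\alpha_j'(X,Y')&\ge F_j^+(X,Y;\kappa_+,1)-F_j^-(X,Y';\kappa_-,1)\\
&\ge j^{-1/2}\big[(\kappa_+-\kappa_--\epsilon)p(z)-o(1)\big]\ge2\chi/\sqrt n .
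\end{align*}
So one of the events in \eqref{eq_small1} and \eqref{eq_small2} occurs. Their probabilities tend to zero, whereas \eqref{eq_meet} has probability at least $\nu_1\nu_2/2$. \qed

\subsection{Proof of Theorem \ref{thm_policy}}

Choose $s\in\cS_-$ with $s>\kappa-\epsilon$, and an admissible $(n,A)$ with $V_n\ge F_n^-(\cdot\,;s,A)$. This inequality persists, so we may enlarge $n$ until $|s^-_{k+1}|\le\log^2k$ for all $k\ge n$. Then Lemma \ref{lem_bar}(b) applies to $z'=y/\sqrt k$.

The success probability of the algorithm equals $V_n$ when $n$ steps remain. By induction it is at least $F_k^-$ when $k\ge n$ steps remain. By Lemma \ref{lem_bar}(d) and \eqref{eq_quant}, computing as in \eqref{eq_inv}, the algorithm reaches $Q_T^*-\epsilon$ with probability at least
\[
1-\lambda+T^{-1/2}p(-q_\lambda)\big[s-\kappa+\epsilon+o(1)\big].
\]
This exceeds $1-\lambda$ for large $T$. \qed

\subsection{Proof of Theorem \ref{thm_price}}

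The value $\sigma_-$ is attained by a deterministic gain-optimal policy, which is regular. So Assumptions \ref{as_var} and \ref{as_reg} hold.

For stationary $\pi$, let $\iota(\pi)=\max_x\pi(\cA\setminus\cA^*(x)\mid x)$. The quantities $\xi^\pi,\sigma_\pi^2,\varrho_\pi,\hat r^\pi$ are smooth on the compact set of stationary policies, and $\xi^\pi$ is bounded away from zero. Hence, for some $\theta_0>0$,
\[
\varphi^\pi-\varphi^*=\sum_{x,a}\xi^\pi(x)\pi(a\mid x)\E_{x,a}D\le-\theta_0\,\iota(\pi).
\]
Up to a bounded term, $S_T-T\varphi^\pi$ is a martingale with uniformly bounded increments. By Chebyshev's inequality, $Q_T^\pi\le T\varphi^\pi+O(\sqrt T)$ uniformly in $\pi$. For large $T$ we may thus restrict to the compact set $\cK=\{\iota\le1/2\}$.

A policy in $\cK$ gives positive probability to all actions of some deterministic gain-optimal policy, so it is regular. Therefore \eqref{eq_CF} holds uniformly on $\cK$. Conditioning $\pi(\cdot\mid x)$ on $\cA^*(x)$ moves $\pi$ by $O(\iota)$ into $\Pi^*$. It increases the explicit part of \eqref{eq_CF} by at least $\iota(\theta_0T-C\sqrt T)\ge0$. On $\Pi^*$ we have $\hat r^\pi=h-\xi^\pi h$. Consequently
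\begin{equation}\label{eq_st}
\sup_{\pi\text{ stationary}}Q_T^\pi=T\varphi^*+h(x)+\max_{\pi\in\Pi^*}\Big[\sigma_\pi z_\lambda\sqrt T+\frac{\varrho_\pi}{6\sigma_\pi^2}(z_\lambda^2-1)-\xi^\pi h\Big]+o(1).
\end{equation}
Subtracting \eqref{eq_st} from \eqref{eq_quant} gives the three expansions. In case (iii), $\psi(-q_\lambda)=\varrho z_\lambda^2/(6\sigma^2)$, so the terms in $\lambda$ cancel and
\[
\kappa_0=\kappa+\frac{\varrho}{6\sigma^2}+\min_{\pi\in\Pi^*}\xi^\pi h .
\]

It remains to check positivity in case (i). For $z\le0$,
\[
U(z)=\frac{2\sigma_+}{\sigma_++\sigma_-}\Phi(z/\sigma_+)>\Phi(z/\sigma_+)\ge\Phi(z/\sigma_-).
\]
For $z\ge0$,
\[
1-U(z)=\frac{2\sigma_-}{\sigma_++\sigma_-}\Phi(-z/\sigma_-)<\Phi(-z/\sigma_-)\le\Phi(-z/\sigma_+).
\]
Thus $U(z)>\Phi(z/\sigma_\pm)$ for all $z$, which means $q_\lambda>\sigma_\pm z_\lambda$. \qed

\subsection{Proof of Theorem \ref{thm_unique}}

The policy $\pi^*$ is deterministic. Let $V_k^0$ be the function $V_k$ for the MDP in which only $\pi^*$ is available. That MDP has the same $\varphi^*$, $h$, $U$ and $\psi$, and both MDPs have $c=0$. Let $\kappa'$ be its constant in Theorem \ref{thm_main}. By \eqref{eq_st} and \eqref{eq_CF}, $\Gamma_T=Q_T^*-Q_T^{\pi^*}+o(1)$, so $\kappa_0=\kappa-\kappa'$. The remainder in \eqref{eq_edge} is integrable in $z$, and $\int p=1$. Hence, for each $x$,
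\[
\int_\R(V_n-V_n^0)(x,y)\,dy\longrightarrow\kappa_0 .
\]
This integral is the area between two monotone graphs, so it equals $\int_0^1(Q_n^*-Q_n^{\pi^*})(x,\lambda)\,d\lambda$. The mean of $S_n$ under $\pi^*$, started from $\xi^{\pi^*}$, is $n\varphi^*$. Therefore
\[
I_n=\sum_x\xi^{\pi^*}(x)\int_\R(V_n-V_n^0)(x,y)\,dy\ge0,\qquad I_n\to\kappa_0 .
\]

By \eqref{eq_bell}, $V_{n+1}-V_{n+1}^0\ge P^{\pi^*(x)}(V_n-V_n^0)$ at every $(x,y)$. The product of $\xi^{\pi^*}$ and Lebesgue measure is invariant for $(X_t,Y_t)$ under $\pi^*$. Integrating gives $I_{n+1}\ge I_n$.

Thus $\kappa_0=0$ exactly when every $I_n$ vanishes. By right-continuity, this is equivalent to $V_n=V_n^0$ for all $n$, and hence to $Q_n^*=Q_n^{\pi^*}$ for all $n$. \qed

\begin{thebibliography}{99}\small

\bibitem[Armstrong and Zeitouni(2016)]{az} S.~N. Armstrong and O.~Zeitouni. Local asymptotics for controlled martingales. \emph{Ann. Appl. Probab.}, 26, 2016.

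\bibitem[Bolthausen(1982)]{bolthausen} E.~Bolthausen. Exact convergence rates in some martingale central limit theorems. \emph{Ann. Probab.}, 10:672--688, 1982.

\bibitem[Chen et~al.(2023)]{cez} Z.~Chen, L.~G. Epstein, and G.~Zhang. A central limit theorem, loss aversion and multi-armed bandits. \emph{J. Econom. Theory}, 209, 2023. arXiv:2106.05472.

\bibitem[Evans(1989)]{evans} L.~C. Evans. The perturbed test function method for viscosity solutions of nonlinear PDE. \emph{Proc. Roy. Soc. Edinburgh A}, 111:359--375, 1989.

\bibitem[Feller(1971)]{feller} W.~Feller. \emph{An Introduction to Probability Theory and Its Applications}, volume II. Wiley, second edition, 1971.

\bibitem[Fife and McLeod(1977)]{fife} P.~C. Fife and J.~B. McLeod. The approach of solutions of nonlinear diffusion equations to travelling front solutions. \emph{Arch. Rational Mech. Anal.}, 65:335--361, 1977.

\bibitem[Hau et~al.(2023)]{hau} J.~L. Hau, E.~Delage, M.~Ghavamzadeh, and M.~Petrik. On dynamic programming decompositions of static risk measures in Markov decision processes. arXiv:2304.12477, 2023.

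\bibitem[Herv\'e and P\`ene(2010)]{hp} L.~Herv\'e and F.~P\`ene. The Nagaev--Guivarc'h method via the Keller--Liverani theorem. \emph{Bull. Soc. Math. France}, 138:415--489, 2010.

\bibitem[Kontoyiannis and Meyn(2003)]{km} I.~Kontoyiannis and S.~P. Meyn. Spectral theory and limit theorems for geometrically ergodic Markov processes. \emph{Ann. Appl. Probab.}, 13:304--362, 2003.

\bibitem[Krylov(2020)]{krylov} N.~V. Krylov. On Shige Peng's central limit theorem. \emph{Stochastic Process. Appl.}, 130:1426--1434, 2020.

\bibitem[Li et~al.(2022)]{lizhong} X.~Li, H.~Zhong, and M.~L. Brandeau. Quantile Markov decision processes. \emph{Oper. Res.}, 70, 2022.

\bibitem[Mandl(1971)]{mandl} P.~Mandl. On the variance in controlled Markov chains. \emph{Kybernetika}, 7:1--12, 1971.

\bibitem[Mandl and Romera Ayll\'on(1987)]{mandlromera} P.~Mandl and M.~R. Romera Ayll\'on. On controlled Markov processes with average cost criterion. \emph{Kybernetika}, 23(6), 1987.

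\bibitem[McNamara(1983)]{mcnamara} J.~M. McNamara. Optimal control of the diffusion coefficient of a simple diffusion process. \emph{Math. Oper. Res.}, 8:373--380, 1983.

\bibitem[Peng(2019)]{peng} S.~Peng. \emph{Nonlinear Expectations and Stochastic Calculus under Uncertainty}. Springer, 2019.

\bibitem[Puterman(1994)]{puterman} M.~L. Puterman. \emph{Markov Decision Processes: Discrete Stochastic Dynamic Programming}. Wiley, 1994.

\bibitem[Sayedana et~al.(2024)]{sayedana} B.~Sayedana, P.~E. Caines, and A.~Mahajan. Concentration of cumulative reward in Markov decision processes. arXiv:2411.18551, 2024.

\bibitem[Wagner et~al.(2019)]{wagner} A.~B. Wagner, N.~V. Shende, and Y.~Altu\u{g}. A new method for employing feedback to improve coding performance. arXiv:1908.11428, 2019.

\bibitem[Wu and Lin(1999)]{wulin} C.~Wu and Y.~Lin. Minimizing risk models in Markov decision processes with policies depending on target values. \emph{J. Math. Anal. Appl.}, 231:47--67, 1999.

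\bibitem[Xia and Pan(2025)]{xiapan} L.~Xia and J.~Pan. Markov decision processes with value-at-risk criterion. arXiv:2507.22355, 2025.

\bibitem[Xu and Mannor(2011)]{xumannor} H.~Xu and S.~Mannor. Probabilistic goal Markov decision processes. In \emph{Proceedings of IJCAI}, 2011.

\bibitem[Yu et~al.(2015)]{yyx} P.~Yu, J.~Y. Yu, and H.~Xu. Central-limit approach to risk-aware Markov decision processes. arXiv:1512.00583, 2015.

\end{thebibliography}

\end{document}
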